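# Learning the Top-k Curve at the Cost of Top-1: Optimal Sample Complexity for Positional Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-$k$ accuracy, reciprocal rank and discounted gain are the usual metrics for ranking many candidate labels. Their standard learning guarantee grows with the number of candidates, and this growth was known to be avoidable for top-1 accuracy. We show that it is avoidable for every positional metric. Suppose that the pairwise comparisons of a class of rankers have VC dimension $v$, and that $d$ noise-free examples suffice to predict the top label with constant error. Then every positional metric is agnostically learnable from
$$O\Big(\frac{v+\log(1/\delta)}{\epsilon^2}+\frac{d\log^2(1/\epsilon)}{\epsilon}\Big)$$
examples. For every class, this is optimal in the worst case over metrics, up to the logarithm in the second term. For $p$-dimensional linear rankers, it gives the exact order $\Theta((p+\log(1/\delta))/\epsilon^2)$ for every $k$, with no dependence on the label space. Adding $\log(1/\epsilon)$ to $v$ lets one ranker compete at all cutoffs at once. Finally, learners that output a linear ranker need $\Omega(p\log k)$ examples, so improper learning is necessary.

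## 1 Introduction

In retrieval, structured prediction and large-scale classification, a model orders a set of candidates and is rewarded according to the position of the correct one. The number $N$ of candidates may be enormous. If the pairwise comparisons of the model class have VC dimension $v$, uniform convergence guarantees excess error $\epsilon$ after $O(v\log N/\epsilon^2)$ examples. The factor $\log N$ is real: some empirical risk minimizers pay it even for linear models [1].

There are two known ways around this factor. One replaces the metric by a Lipschitz surrogate and bounds the norm of the model. Tewari and Chaudhuri [2] asked whether the length of the candidate list matters, and showed that for such surrogates it essentially does not. The other keeps the metric and changes the learner. Daniely and Shalev-Shwartz [1] did this for top-1 accuracy, replacing $\log N$ by $\log(1/\epsilon)$ for linear models.

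The first approach does not compete with the best model under the metric itself. The second relies on the correct label beating *all* other candidates. To our knowledge, the following question has remained open, already for top-2 accuracy of linear models:

**(Q1)** *What is the optimal sample complexity of a positional metric, and must it grow with the number of candidates or with the cutoff?*

Different cutoffs generally have different best models, and their lists need not be nested. This raises a second question:

**(Q2)** *Can one ranking match the best model at every cutoff?*

Our contribution has three parts:

- **Optimal rate.** We answer (Q1) with a bound whose $1/\epsilon^2$ term is that of binary classification (Thm. 1).
- **One ranking for all cutoffs.** We answer (Q2) positively, at the price of adding $\log(1/\epsilon)$ to $v$ (Thm. 2).
- **Lower bounds.** We show that these rates are essentially optimal, and that proper learners cannot attain them (Thms. 3 and 4).

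**Table 1.** Agnostic sample complexity of $p$-dimensional linear rankers at constant confidence.

| Method | Metrics | Sample size |
|---|---|---|
| Uniform convergence | positional | $O(p\log N/\epsilon^2)$ |
| Compression [1] | top-1 | $O(p\log(1/\epsilon)/\epsilon^2)$ |
| This paper | positional | $O(p/\epsilon^2)$, tight for every top-$k$ |

## 2 Related Work

### 2.1 Generalization in Ranking

Bounds with little or no dependence on $N$ are known for Lipschitz losses of norm-bounded models [2], [3]. For the zero-one loss, the VC analysis of contrastive learning pays a logarithm of the number of negatives [4]. In comparison, we treat the discontinuous metric directly, with no margin or norm assumption. The candidates may depend arbitrarily on the query and the correct label.

### 2.2 Multiclass and List Learning

The DS dimension characterizes top-1 learnability [1], [5]. Cohen et al. [6] showed that, up to logarithmic factors, the Natarajan dimension governs the $1/\epsilon^2$ term of the agnostic sample complexity. Pabbaraju [7] obtained the optimal dependence on the DS dimension. List learning is characterized by a separate dimension for each list size [8].

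Our bound has the two-term form of [6]. It applies to all positional metrics, uses only top-1 quantities, and has no logarithm in the $1/\epsilon^2$ term.

### 2.3 Reductions from Agnostic to Realizable Learning

Such reductions guess a noise-free subsample and select among the resulting predictors [9], [10]. We use this device together with random deletion in the style of Clarkson and Shor [11], covering rounds as in [5], and a multiplicative-weights reduction of the label space adapted from [6]. These reductions ordinarily lose logarithmic factors in the selection step. We avoid the loss with a version of chaining [12] that needs only one-sided approximations.

## 3 Preliminaries

### 3.1 Positional Metrics

An *example* is $z=(x,S,y)$. Here $x$ is a query, $S\subseteq\mathcal Y$ is a finite candidate set, and $y\in S$ is the correct label. We allow all finite sets of size at most $N$, where $2\le N\le\infty$. Examples are drawn i.i.d. from an arbitrary distribution $\mathcal D$.

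Each member $h$ of a class $\mathcal H$ assigns to each query a strict total order on $\mathcal Y$. A general *ranker* $\pi$ maps $(x,S)$ to a possibly random ordering of $S$. We write $h(z)$ and $\pi(z)$ for the position of $y$ within $S$.

**Definition 1 (Positional metric).** A positional metric is a nonincreasing function $u:\{1,2,\dots\}\to[0,1]$. We put
$$U_\pi(z)=\mathbb E\big[u(\pi(z))\mid z\big],\qquad U(\pi)=\mathbb E_{z\sim\mathcal D}\,U_\pi(z).$$

Examples are $u(r)=1/r$, $u(r)=1/\log_2(r+1)$ and $u(r)=\mathbf 1[r\le k]$. In the last case we write $\mathrm{acc}_k$ for $U$, and $\mathrm{opt}_k=\sup_{h\in\mathcal H}\mathrm{acc}_k(h)$. Every positional metric is a weighted area under the top-$k$ curve:
$$U(\pi)=u(\infty)+\sum_{k\ge1}\big(u(k)-u(k+1)\big)\,\mathrm{acc}_k(\pi).\tag{1}$$

Throughout, $c$ and $C$ denote positive universal constants, and $\epsilon,\delta\in(0,1/2)$. We adopt the usual measurability conventions of VC theory.

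### 3.2 Two Complexity Measures

**Definition 2 (Pairwise dimension).** We denote by $v$ the VC dimension of the functions $(x,y,y')\mapsto\mathbf 1[h\text{ puts }y\text{ above }y'\text{ at }x]$, for $h\in\mathcal H$. We assume $v\ge1$.

By Sauer's lemma, $\mathcal H$ realizes at most $(em/v)^v$ outcome patterns on $m\ge v$ comparisons.

**Definition 3 (Top-1 complexity).** A *choice function* $f$ maps $(x,S)$ to a possibly random element of $S$. We denote by $d$ the least positive integer for which some learner $\mathcal A$ has the following property. For every $h\in\mathcal H$ and every finitely supported distribution on examples with $h(z)=1$, the learner maps $d$ i.i.d. examples to a choice function of expected error at most $1/4$. On other inputs, $\mathcal A$ may return any choice function.

The *linear class* of a feature map $\Psi:\mathcal X\times\mathcal Y\to\mathbb R^p$ orders labels by $\langle w,\Psi(x,y)\rangle$, for $w\in\mathbb R^p$. Ties are broken by a fixed order on $\mathcal Y$. The next proposition is proved in Appendix A. Its second part is essentially due to [1].

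**Proposition 1.**

1. Every class satisfies $v\le2d$.
2. Linear classes satisfy $v\le p$ and $d\le4p$, even when $N=\infty$.
3. If $N<\infty$, every class satisfies $d\le Cv\log\log(4N)$.

## 4 Roadmap for Optimal Learning

Our answer to (Q1) is the following.

**Theorem 1.** For every class $\mathcal H$ with $d<\infty$ and every positional metric $u$, there is a learner with the following guarantee. Given
$$n\ge C\Big(\frac{v+\log(1/\delta)}{\epsilon^2}+\frac{d\log^2(1/\epsilon)}{\epsilon}\Big)$$
examples from any $\mathcal D$, it returns a ranker $\hat\pi$ that, with probability at least $1-\delta$, satisfies
$$U(\hat\pi)\ge\sup_{h\in\mathcal H}U(h)-\epsilon.$$

**Corollary 1.** For linear classes, $O((p+\log(1/\delta))/\epsilon^2)$ examples suffice for every positional metric and every label space.

**Remark 1.** For an arbitrary class, Proposition 1 shows that $N$ contributes at most a factor $\log\log(4N)$, and only to the second term.

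The proof has three obstacles:

- **(C1)** An example does not reveal which labels the best model places above the correct one.
- **(C2)** Deciding exactly whether a label lies in the top $k$ can cost a factor $\log k$.
- **(C3)** We can find rankers that are rarely worse than the best model, but they need not be close to it. Ordinary chaining therefore does not apply.

Sections 5.1–5.3 address them in turn.

## 5 Learning a Single Metric

Fix $u$ and a resolution $\eta\in(0,1/48]$. The value of $\lfloor u(r)/\eta\rfloor$ divides the positive integers into intervals, the last of which is infinite. Let $k_1<\dots<k_K$ be the right endpoints of the finite intervals, so $K\le1/\eta$.

For a fixed comparator $h\in\mathcal H$, unknown to the learner, define
$$\kappa(z)=\min\{k_i:k_i\ge h(z)\},\qquad\min\emptyset=\infty.$$
Every position $r\le\kappa(z)$ then satisfies
$$u(r)\ge u(h(z))-\eta.\tag{2}$$

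### 5.1 From Top-1 Prediction to a Proposal

To handle (C1), keep each candidate with probability $1/(2k)$. A label in the top $k$ then has probability at least $1/2$ of losing all the labels above it. A top-1 predictor applied to the thinned set can therefore return that label with probability of order $1/k$.

A *proposal* $q$ assigns to each $(x,S)$ nonnegative weights on $S$ with sum at most one. We write $q(z)$ for the weight of the correct label. Appendix B proves the following.

**Lemma 1.** From $C(d\log^2(1/\eta)+\log(1/\delta))/\eta$ examples, one can construct a proposal $\bar q$ such that, for each fixed $h$ and $\mathcal D$, with probability at least $1-\delta$,
$$\Pr_{z\sim\mathcal D}\big[\bar q(z)<\eta^4/\kappa(z)\big]\le20\eta.$$

### 5.2 From a Proposal to a One-Sided Cover

The proposal leaves only $k\cdot\mathrm{poly}(1/\eta)$ candidates at cutoff $k$. Hence $\mathrm{poly}(1/\eta)$ random comparisons locate the correct label to within $\eta k$ positions. Systematic sampling [13] removes this remaining error and resolves (C2).

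**Lemma 2.** For $\theta\in[0,1]$, any ordering can be randomly modified so that the following holds for every integer $k$. Each label originally in position at most $(1+\theta)k$ ends in position at most $k$ with probability at least $1-\theta$.

**Lemma 3.** From $C(d\log^2(1/\eta)+\log(1/\delta))/\eta$ examples, one can construct a set $\mathcal P$ of rankers with
$$\log|\mathcal P|\le C\big(v\log(1/\eta)+\log(1/\delta)\big).$$
For each fixed $h$ and $\mathcal D$, with probability at least $1-\delta$, some $\pi\in\mathcal P$ satisfies $\mathbb E\,(U_h-U_\pi)_+\le26\eta$.

Both lemmas are proved in Appendix C.

### 5.3 Chaining with One-Sided Covers

Empirical maximization over a single cover would lose a factor $\log(1/\epsilon)$. The remedy for (C3) is a dichotomy: a function that is rarely worse than the target is either better on average or close to it in $L_1$.

**Lemma 4.** Let $\epsilon\le1/100$, $J=\lceil\log_2(1/\epsilon)\rceil$ and $D\ge\log(4/\delta)$. Let $\mathcal F_1,\dots,\mathcal F_J$ be sets of $[0,1]$-valued functions with $\log|\mathcal F_j|\le jD$. Suppose that $f^*$ is $[0,1]$-valued and each $\mathcal F_j$ contains an $f_j^*$ with $\mathbb E(f^*-f_j^*)_+\le2^{-j}$.

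On $n\ge D/\epsilon^2$ fresh examples, maximize the empirical mean of
$$f_m-\epsilon\sum_{j=1}^m2^{j/2}\,|f_j-f_{j-1}|\tag{3}$$
over $1\le m\le J$ and $f_j\in\mathcal F_j$, where $f_0=0$. With probability at least $1-\delta$, the last function of the maximizing chain has mean at least $\mathbb Ef^*-43\epsilon$.

Appendix D proves this lemma and deduces Thm. 1.

## 6 Learning the Whole Top-k Curve

We now turn to (Q2). If the distribution of the correct label were known, sorting by probability would maximize every top-$k$ accuracy [14], and hence their sums [15]. By the minimax theorem, any weighted combination of lists can therefore be matched by one random ordering. Approachability [16], in the form used in [17], turns this into a learner. Appendix E also shows that only a few cutoffs need attention.

**Theorem 2.** There is a learner that uses
$$O\Big(\frac{v+\log(1/(\epsilon\delta))}{\epsilon^2}+\frac{d\log^2(1/\epsilon)}{\epsilon}\Big)$$
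examples and returns one ranker $\hat\pi$ such that, with probability at least $1-\delta$,
$$\mathrm{acc}_k(\hat\pi)\ge\mathrm{opt}_k-\epsilon\qquad\text{for all }k\ge1.$$

**Remark 2.** The comparator may change with $k$. By (1), the same ranker is within $\epsilon$ of the best member of $\mathcal H$ under every positional metric. When $v\ge\log(1/\epsilon)$, its sample size has the same order as in Thm. 1.

## 7 Optimality Analysis

The next two theorems are proved in Appendix F.

**Theorem 3.** Let $\epsilon,\delta\le c$.

1. For every class, learning top-1 accuracy requires $\Omega\big((v+\log(1/\delta))/\epsilon^2+d/\epsilon\big)$ examples.
2. Given $u$ and $r\ge1$, put $\gamma=\frac1r\sum_{s=1}^r\big(u(s)-u(r+s)\big)$. If $\epsilon\le c\gamma$, some $p$-dimensional linear class with $N=2r$ requires $\Omega\big(\gamma^2(p+\log(1/\delta))/\epsilon^2\big)$ examples for the metric $u$.

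**Remark 3.** For top-$k$ accuracy, $r=k$ gives $\gamma=1$. For reciprocal rank and discounted gain, $r=1$ gives $\gamma>1/3$. Thus Corollary 1 is tight for all these metrics.

For top-1 accuracy, the learner of [1] outputs a linear ranker. At large cutoffs, no such learner can be optimal.

**Theorem 4.** For $p\ge2$ and $k\ge6$, there is a $p$-dimensional linear class with $N\le4k$ and the following property. Suppose a learner outputs a member of the class and uses at most $\frac14\lfloor p/2\rfloor\log_2\frac{k-1}4$ examples. Then its expected top-$k$ error exceeds $1/4$ on some distribution with $\mathrm{opt}_k=1$.

## 8 Conclusion

Every positional metric can be learned at the cost of top-1 prediction, up to a logarithm in the lower-order term. The leading term is that of binary classification, and for linear classes the order is exact. Our learners are randomized and improper, and we make no claim of computational efficiency. It remains open whether the factor $\log^2(1/\epsilon)$ in Thm. 1 and the additive $\log(1/\epsilon)$ in Thm. 2 can be removed.

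## Appendix A: The Two Complexity Measures (Proof of Proposition 1)

**Part 1.** Suppose that $m>2d$ comparisons are shattered. Take the uniform distribution on the corresponding two-element candidate sets, with uniformly random outcomes. A test instance is unseen with probability at least $1-d/m>1/2$. Every learner then has expected error above $1/4$, a contradiction.

**Part 2.** Up to complementation, each comparison has the form $\mathbf 1[\langle w,a\rangle>0]$. Hence $v\le p$.

Let $\mathcal A$ return the minimum-norm $w$ satisfying, for all training examples and all $y'\in S\setminus\{y\}$,
$$\langle w,\Psi(x,y)-\Psi(x,y')\rangle\ge\mathbf 1[y'\text{ wins a tie against }y].$$
On realizable data these finitely many constraints are feasible, by scaling. By the optimality conditions and Carathéodory's theorem for cones, at most $p$ constraints determine the solution. Deleting an example that supplies none of them leaves the solution unchanged. Among $4p+1$ examples, there are therefore at most $p$ leave-one-out errors. Exchangeability gives $d\le4p$.

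**Part 3.** We use the one-inclusion method [18], [1]. Fix $n$ instances $(x_i,S_i)$, with $n$ divisible by $8$. Let $V$ be a nonempty set of vectors of top labels realized by $\mathcal H$ on them. Call coordinate $i$ *free* for $a\in V$ if another member of $V$ differs from $a$ only at $i$.

**Claim.** If $n\ge Cv\log\log(4N)$, some member of $V$ has fewer than $n/4$ free coordinates.

Suppose not. Fixing the label in one coordinate costs each surviving member at most one free coordinate. By induction, a nonempty set whose members all have at least $t$ free coordinates has at least $2^t$ members.

Put $V_0=V$. Let $N_s$ be the largest number of labels occurring in one coordinate of $V_s$. Obtain $V_{s+1}$ by fixing that coordinate to its least frequent occurring label. For $s\le n/8$ we have $|V_s|\ge2^{n/8}$.

Distinct members of $V_s$ are distinguished by comparisons among the labels occurring in $V_s$. Thus $|V_s|\le(enN_s^2/v)^v$. For large $C$, also $(en/v)^v\le2^{n/16}\le|V_s|^{1/2}$. It follows that
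$$|V_s|\le N_s^{4v},\qquad |V_{s+1}|\le|V_s|/N_s\le|V_s|^{1-1/(4v)}.$$
Iterating gives $(n/8)\log2\le e^{-n/(32v)}\cdot4v\log N$, which is false for large $C$. This proves the claim.

Now start from all realized vectors, and repeatedly remove a member with fewer than $n/4$ free coordinates. Given every label except the $i$-th, predict with the consistent vector removed last. This errs on a target $a$ only if $i$ was free for $a$ when $a$ was removed. Inserting the test instance at a uniformly random position among $n-1$ training instances gives expected error at most $1/4$. ∎

## Appendix B: Construction of the Proposal (Proof of Lemma 1)

The case $K=0$ is trivial. Otherwise, use two independent samples, each of size $n\ge C(d\log^2(1/\eta)+\log(1/\delta))/\eta$.

**Step 1: Thinning.** A choice function $f$ defines a proposal $q_f$ as the law of the following output. Draw $i$ uniformly from $\{1,\dots,K\}$, keep each candidate independently with probability $1/(2k_i)$, and apply $f$ to the retained set. If that set is empty, output nothing.

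For $z$ with $\kappa(z)<\infty$, form a random example $\tilde z$ as follows. Keep $y$, delete every label that $h$ puts above $y$, and keep each other label independently with probability $1/(2\kappa(z))$. Then $h(\tilde z)=1$. Say that $f$ *covers* $z$ if it is correct on $\tilde z$ with probability at least $1/2$.

In the experiment defining $q_f$, the level $k_i=\kappa(z)$ is drawn with probability at least $\eta$. Given this level, $y$ is kept with probability $1/(2\kappa(z))$. Independently, all labels above $y$ are deleted with probability at least $1/2$. Therefore
$$f\text{ covers }z\quad\Longrightarrow\quad q_f(z)\ge\frac{\eta}{8\kappa(z)}.\tag{4}$$

**Step 2: One covering round.** Fix the first sample. A *blind draw* chooses a uniform sample index and a uniform level $i$. It keeps the correct label of that example, and keeps each other label independently with probability $1/(2k_i)$. A *round* applies $\mathcal A$ to $d$ independent blind draws. None of this requires knowledge of $h$.

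Let $I$ be any set of at least $\eta n$ sample indices with $\kappa<\infty$. Let $\mu$ be the law of $\tilde z$ for a uniform index in $I$. As a measure, the law of a blind draw is at least $(\eta^2/2)\mu$.

On $d$ draws from $\mu$, the learner $\mathcal A$ has error at most $1/3$ with probability at least $1/4$, by Markov's inequality. A second application of Markov's inequality shows that such a choice function covers at least a third of $I$. Hence a round covers a third of $I$ with probability at least $\frac14(\eta^2/2)^d$.

**Step 3: A pool of proposals.** A *trial* performs $T=\lceil3\log(1/\eta)\rceil\le3/\eta$ independent rounds and averages their proposals. Say that a proposal $q$ *misses* $z$ if $q(z)<2\eta^3/\kappa(z)$.

Examples with $\kappa=\infty$ are never missed. By (4), neither is an example covered in some round, because $\eta/(8T)\ge\eta^2/24\ge2\eta^3$.

Apply Step 2 to the uncovered indices as long as at least $\eta n$ remain. Since $(2/3)^T\le\eta$, a trial misses at most $\eta n$ sample points with probability at least $e^{-H}$, where
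$$H=T\big(\log4+d\log(2/\eta^2)\big)\le Cd\log^2(1/\eta).$$
Perform $m=\lceil e^H\log(4/\delta)\rceil$ independent trials. With probability at least $1-\delta/4$, one of them misses at most $\eta n$ sample points.

Each trial reads at most $Td\le n/2$ examples, at indices chosen independently of the data. Condition on these examples and on the trial's randomness. If its miss probability under $\mathcal D$ exceeds $4\eta$, Chernoff's bound shows that it misses at most $\eta n$ of the unread examples with probability at most $e^{-\eta n/4}$.

Our choice of $n$ ensures $me^{-\eta n/4}\le\delta/4$. So, with probability at least $1-\delta/2$, the pool contains a proposal $q^*$ with miss probability at most $4\eta$.

**Step 4: Aggregation.** Give each pool member weight one, and process the second sample $z_1,\dots,z_n$. At time $t$, let $q_t$ be the weighted average of the pool. Double the weight of every $q$ with $\eta q(z_t)>q_t(z_t)$.

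By Markov's inequality, at most an $\eta$ fraction of the weight is doubled in each step. The final total weight is thus at most $m(1+\eta)^n$. Since $\log m\le\eta n$, the number $R$ of doublings of $q^*$ is at most $3\eta n$.

Put $a_t=\Pr_z[\eta q^*(z)>q_t(z)]$. A Bernoulli variable $b$ with mean $a$ satisfies $\mathbb Ee^{a/2-b}\le1$. Applying this conditionally at each step shows that, with probability at least $1-\delta/2$,
$$\sum_ta_t\le2R+2\log(2/\delta)\le8\eta n.$$

Let $\bar q=\frac1n\sum_tq_t$. If $\bar q(z)<\eta q^*(z)/2$, then $q_t(z)<\eta q^*(z)$ for more than half of the times $t$. This event has probability at most $16\eta$. Outside it, and outside the set missed by $q^*$, we have $\bar q(z)\ge\eta^4/\kappa(z)$. ∎

## Appendix C: Construction of the Cover

### C.1 Removing the Stretch (Proof of Lemma 2)

Draw $\xi$ uniformly from $[0,1)$. Move to the end every label whose position $r$ satisfies $\lfloor r\theta+\xi\rfloor>\lfloor(r-1)\theta+\xi\rfloor$.

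Each label is moved with probability $\theta$, and at least $\lfloor r\theta\rfloor$ of the first $r$ labels are moved. An unmoved label from position $r\le(1+\theta)k$ therefore ends in position at most
$$r-\lfloor r\theta\rfloor=\lceil(1-\theta)r\rceil\le k.\qquad∎$$

### C.2 The One-Sided Cover (Proof of Lemma 3)

If $K=0$, any single ranker suffices by (2). Otherwise, obtain $\bar q$ from Lemma 1 with confidence parameter $\delta/2$, and condition on its guarantee. For each $(x,S)$ and real $t>0$, define the nested shortlists
$$L(t)=\{y'\in S:\bar q(x,S,y')\ge\eta^4/t\},\qquad|L(t)|\le t/\eta^4.$$

**Step 1: A ranker for each $g\in\mathcal H$.** Let $B_i^g$ consist of the labels in $L(k_i)$ whose position under $g$ within $L(k_i/\eta^2)$ is at most $(1+\eta)k_i$. We claim that
$$|B_1^g\cup\dots\cup B_i^g|\le(1+3\eta)k_i.\tag{5}$$

The indices $j\le i$ with $k_j<\eta^2k_i$ contribute at most $K\cdot2\eta^2k_i\le2\eta k_i$ labels. Every other $j\le i$ satisfies
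$$L(k_j)\subseteq L(k_i)\subseteq L(k_j/\eta^2).$$
For these $j$, the set $B_j^g$ lies among the first $(1+\eta)k_i$ labels of $L(k_i)$ under $g$. This proves (5).

List $B_1^g$ first, then the new labels of $B_2^g$, and so on, followed by the rest of $S$. Apply Lemma 2 with $\theta=3\eta$, and call the result $\pi_g$.

Say that $g$ *fails* on $z$ if $\kappa(z)=k_i$ and $y\notin B_i^g$ for some $i$. By (2) and (5), whenever $g$ does not fail on $z$,
$$U_{\pi_g}(z)\ge U_h(z)-4\eta.\tag{6}$$

**Step 2: Finitely many representatives.** Let $M=\lceil\eta^{-7}\rceil$. A *probe* consists of a fresh example and, for each $i$, $M$ independent uniform labels from $L(k_i/\eta^2)$ whenever that set is nonempty. It specifies at most $KM$ comparisons between the correct label and the sampled labels.

Draw $n'=\lceil C(v\log(1/\eta)+\log(1/\delta))/\eta\rceil$ probes. This fits the sample budget because $v\le2d$. For each outcome pattern that $\mathcal H$ realizes on these comparisons, choose a representative $g$ and put $\pi_g$ in $\mathcal P$. Sauer's lemma gives
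$$\log|\mathcal P|\le v\log(en'KM/v)\le C'\big(v\log(1/\eta)+\log(1/\delta)\big).$$

We use the $\epsilon$-net theorem [19]. For a family of events with growth function $\Pi$ and $n'\ge8/\eta$, the probability that $n'$ i.i.d. draws avoid some event of probability above $\eta$ is at most $2\Pi(2n')2^{-\eta n'/2}$.

Apply it to the events "$g$ and $h$ disagree on some comparison of the probe," for $g\in\mathcal H$. Here $\Pi(2n')\le(2en'KM/v)^v$, so the bound is at most $\delta/2$ for large $C$. Outside this exceptional event, the representative $g$ of the pattern of $h$ disagrees with $h$ on a fresh probe with probability at most $\eta$.

**Step 3: The failure probability.** Suppose this $g$ fails on $z$, with $\kappa(z)=k_i$. There are two cases.

- *$y\notin L(k_i)$.* By Lemma 1, such examples have total probability at most $20\eta$.
- *$y\in L(k_i)$.* Then more than $\eta k_i$ labels of $L(k_i/\eta^2)$ lie above $y$ under $g$ but below it under $h$. They form more than an $\eta^7$ fraction of that set, so a probe at $z$ finds one with probability at least $1/2$. Such examples therefore have total probability at most $2\eta$.

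Together with (6), this gives $\mathbb E(U_h-U_{\pi_g})_+\le26\eta$. ∎

## Appendix D: Selection

### D.1 One-Sided Chaining (Proof of Lemma 4)

Write $P$ and $P_n$ for population and empirical means. Put $\lambda_j=\epsilon2^{j/2}$, so that $\sum_{j\le J}\lambda_j\le5\sqrt\epsilon\le1/2$. For a given chain, let $\Phi$ denote the function (3).

**Claim 1.** With probability at least $1-\delta/2$, every chain satisfies $Pf_m\ge P_n\Phi-25\epsilon$.

For $|\phi|\le1$ and $0<\lambda\le1/2$, we have $e^{\lambda\phi-\lambda^2|\phi|}\le1+\lambda\phi$. By independence and Markov's inequality, with probability at least $1-e^{-t}$,
$$P_n\phi-\lambda P_n|\phi|\le P\phi+\frac t{\lambda n}.$$
Apply this with $\lambda=\lambda_j$ and $t=3jD$ to each of the at most $e^{2jD}$ differences $\phi=f_j-f_{j-1}$. The total failure probability is at most $\sum_je^{-jD}\le\delta/2$. Summing along a chain proves the claim, because
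$$\sum_j\frac{3jD}{\lambda_jn}\le3\epsilon\sum_{j\ge1}j2^{-j/2}\le25\epsilon.$$

**Claim 2.** Some fixed chain satisfies $P\Phi\ge Pf^*-16\epsilon$.

Use $f_1^*,\dots,f_m^*$, where $m$ is the first index with $Pf_m^*\ge Pf^*$, or $m=J$ if there is none. Put $f_0^*=0$ and $\Delta=(Pf_m^*-Pf^*)_+$. For $0\le j\le m$,
$$P|f_j^*-f^*|=P(f_j^*-f^*)+2P(f^*-f_j^*)_+\le2\cdot2^{-j}+\Delta\,\mathbf 1[j=m].$$
Hence $P|f_j^*-f_{j-1}^*|\le6\cdot2^{-j}+\Delta\,\mathbf 1[j=m]$, and
$$P\Phi\ge Pf_m^*-\lambda_m\Delta-6\epsilon\sum_{j\ge1}2^{-j/2}\ge Pf_m^*-\lambda_m\Delta-15\epsilon.$$
If $Pf_m^*\ge Pf^*$, then $Pf_m^*-\lambda_m\Delta\ge Pf^*$. Otherwise $m=J$, $\Delta=0$ and $Pf_m^*\ge Pf^*-\epsilon$. This proves the claim.

For this fixed chain, $\Phi$ takes values in $[-1/2,1]$. Hoeffding's inequality gives $P_n\Phi\ge P\Phi-2\epsilon$ with probability at least $1-\delta/2$. The maximizing chain has at least this empirical value, and Claim 1 completes the proof. ∎

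### D.2 The Main Bound (Proof of Thm. 1)

After rescaling $\epsilon$, it suffices to obtain excess $44\epsilon$ for $\epsilon\le1/100$. Fix $h\in\mathcal H$ with $U(h)$ within $\epsilon$ of the supremum.

On the first half of the sample, apply Lemma 3 for each $j\le J$, with resolution $2^{-j}/26$ and confidence parameter $\delta2^{-j-1}$. The same data may be used for every $j$, and the stated sample size suffices since $2^J\le2/\epsilon$.

The resulting sets satisfy $\log|\mathcal P_j|\le jD$ with $D=C(v+\log(1/\delta))$. With probability at least $1-\delta/2$, the sets $\mathcal F_j=\{U_\pi:\pi\in\mathcal P_j\}$ meet the hypothesis of Lemma 4 for $f^*=U_h$. Apply that lemma to the second half of the sample with confidence parameter $\delta/2$, and return the selected ranker. ∎

## Appendix E: One Ranking for All Cutoffs (Proof of Thm. 2)

We obtain excess $7\epsilon$ from three independent samples. Rescaling then gives the theorem.

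**Step 1: Critical cutoffs.** Let $G=\{\lfloor(1+\epsilon)^a\rfloor:a=0,1,\dots\}$. For every integer $r\ge1$, this grid meets $[r,(1+\epsilon)r]$.

For each positive integer $a\le1/\epsilon$, let $r_a$ be the least cutoff with $\mathrm{opt}_{r_a}\ge a\epsilon$, if one exists. Choose $g_a\in G\cap[r_a,(1+\epsilon)r_a]$, and call $g_a$ *critical*. These cutoffs depend only on $\mathcal D$ and are unknown to the learner.

On the first sample, run Thm. 1 for every $k\in G$, with confidence parameter $\epsilon\delta/3$. Let $A_k$ be the top-$k$ set of the resulting ranker. We append the prediction-time randomness to the instance, so each $A_k$ is a function of the instance. With probability at least $1-\delta/3$,
$$\Pr[y\in A_k]\ge\mathrm{opt}_k-\epsilon\quad\text{for every critical }k.$$

**Step 2: Finitely many lists.** Put $\tau(z)=\min\{k\in G:y\in A_k\}$, which is finite because $S$ is finite. Let $W_s=\bigcup_{k\in G,\,k\le s}A_k$. Summing a geometric series gives $|W_s|\le4s/\epsilon$.

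Observe $\tau$ on $\lceil\epsilon^{-1}\log(3/(\epsilon\delta))\rceil$ new examples. For each observed value $s$, retain:

- the list $W_s$, with size budget $\lfloor4s/\epsilon\rfloor$;
- the list $A_k$, with size budget $k$, for each $k\in G\cap[s,4s/\epsilon]$.

Denote the retained lists and budgets by $(Q_e,b_e)$, for $e=1,\dots,E$. Then $\log E\le C\log(1/(\epsilon\delta))$.

Fix a critical $k$. Let $s$ be the largest observed value not exceeding $k$, or $0$ if there is none. The shortest integer interval ending at $k$ that has $\tau$-probability above $\epsilon$, if it exists, contains an observation with probability at least $1-\epsilon\delta/3$. So, with probability at least $1-\delta/3$, we have $\Pr[s<\tau\le k]\le\epsilon$ for all critical $k$. There are three cases:

- If $s=0$, then $\Pr[y\in A_k]\le\epsilon$, so $\mathrm{opt}_k\le2\epsilon$.
- If $s>0$ and $k\ge4s/\epsilon$, then $W_s$ has budget at most $k$ and $\Pr[y\in W_s]\ge\Pr[y\in A_k]-\epsilon$.
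- Otherwise, $A_k$ itself is retained.

Thus, unless $\mathrm{opt}_k\le2\epsilon$, some $e$ satisfies
$$b_e\le k,\qquad\Pr[y\in Q_e]\ge\mathrm{opt}_k-2\epsilon.\tag{7}$$

**Step 3: Merging.** For every probability vector $\lambda$ and every instance, there is a random ordering $\pi_\lambda$ such that, for all $y\in S$,
$$\sum_e\lambda_e\Big(\mathbf 1[y\in Q_e]-\Pr[\pi_\lambda(x,S,y)\le b_e]\Big)\le0.\tag{8}$$
Indeed, against any distribution of $y$, sorting by probability makes every term nonpositive in expectation. The finite minimax theorem gives (8).

On the third sample, of size $n\ge\epsilon^{-2}\log(3E/\delta)$, define
$$\lambda_{t,e}\propto\exp\Big(\epsilon\sum_{t'<t}\rho_{t',e}\Big),\qquad\rho_{t,e}=\mathbf 1[y_t\in Q_e]-\Pr[\pi_{\lambda_t}(z_t)\le b_e],$$
where the probability is over the random ordering only.

By (8) and Hoeffding's lemma, the sum of the unnormalized weights grows by a factor of at most $e^{\epsilon^2/2}$ per step. Consequently $\frac1n\sum_t\rho_{t,e}\le3\epsilon/2$ for every $e$.

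Let $\bar\pi$ be the uniform mixture of the rankers $\pi_{\lambda_t}$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/3$,
$$\mathrm{acc}_{b_e}(\bar\pi)\ge\Pr[y\in Q_e]-3\epsilon\quad\text{for all }e.$$
By (7), $\mathrm{acc}_k(\bar\pi)\ge\mathrm{opt}_k-5\epsilon$ for every critical $k$.

**Step 4: All cutoffs.** Apply Lemma 2 to $\bar\pi$ with $\theta=\epsilon$, and call the result $\hat\pi$. Given any $k$, put $a=\lfloor\mathrm{opt}_k/\epsilon\rfloor$. If $a=0$, there is nothing to prove. Otherwise $r_a\le k$, and
$$\mathrm{acc}_k(\hat\pi)\ge\mathrm{acc}_{r_a}(\hat\pi)\ge\mathrm{acc}_{g_a}(\bar\pi)-\epsilon\ge a\epsilon-6\epsilon\ge\mathrm{opt}_k-7\epsilon.\qquad∎$$

## Appendix F: Lower Bounds

### F.1 Arbitrary Learners (Proof of Thm. 3)

For $\epsilon,\delta\le c$, agnostically learning all binary functions on $m\ge1$ points requires $\Omega((m+\log(1/\delta))/\epsilon^2)$ examples [20]. The same holds for randomized classifiers. Indeed, rounding each prediction to its more likely value at most doubles the excess over the Bayes classifier.

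**Part 1.** Apply this bound to $v$ shattered comparisons, viewed as two-element candidate sets. This gives the first term.

For the second term, suppose that $n$ examples suffice. Given a distribution $\mu$ as in Definition 3, give it weight $16\epsilon$ and put the remaining weight on a fixed example with one candidate. With probability at least $1-\delta$, the learner has error at most $1/16$ under $\mu$.

By Markov's inequality, simulating its sample needs more than $256\epsilon n$ draws from $\mu$ with probability at most $1/16$. Stop and predict arbitrarily in that event. For $\delta\le1/8$, the expected error is at most $1/4$. Hence $d\le256\epsilon n+1$, and the additive constant is absorbed by the first term.

**Part 2.** Use $p$ queries. Query $i$ has $r$ labels with feature $e_i$ and $r$ labels with feature $-e_i$. Given a binary label, draw the correct label uniformly from the corresponding group.

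Let $\beta=\frac1r\sum_{s\le r}u(r+s)$. Under any ranker, the two groups have average utilities $\beta+\gamma a$ and $\beta+\gamma(1-a)$ for some $a\in[0,1]$. The ranker's utility is therefore $\beta$ plus $\gamma$ times the accuracy of a randomized binary classifier. The vectors $w\in\{\pm1\}^p$ realize all binary classifiers. The binary lower bound at accuracy $\epsilon/\gamma$ completes the proof. ∎

### F.2 Proper Learners (Proof of Thm. 4)

Put $m=k-1$ and $B=\lfloor p/2\rfloor$. A query is a pair $(b,F)$ with $b\in\{1,\dots,B\}$ and $F\subseteq\{1,\dots,m\}$. Its features use only the $b$-th pair of coordinates, whose weights we denote by $(w_1,w_2)$.

The correct label $y_0$ has feature zero and loses all ties. The other candidates are:

- $k$ labels with feature $(-1,\frac12)$ and $k$ labels with feature $(1,-m-\frac12)$;
- for each $a\in F$, one label with feature $(1,\frac12-a)$ and one with feature $(-1,a+\frac12)$;
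- $m-|F|$ labels with feature zero.

The label $y_0$ is in the top $k$ exactly when at most $m$ other labels have nonnegative score. The first group forces $w_2>0$ and $\vartheta:=w_1/w_2\in(\frac12,m+\frac12)$. Each $a\in F$ then contributes two nonnegative scores if $|\vartheta-a|\le\frac12$, and one otherwise. So $y_0$ is in the top $k$ exactly when, in addition, $|\vartheta-a|>\frac12$ for all $a\in F$.

Draw independent uniform secrets $a_1,\dots,a_B\in\{1,\dots,m\}$. An example has uniform $b$ and a uniform subset $F$ of $\{1,\dots,m\}\setminus\{a_b\}$. Taking $(w_1,w_2)=(a_b,1)$ in each block gives $\mathrm{opt}_k=1$. In block $b$, any linear ranker has error at least $1/2$ unless $\vartheta$ rounds to $a_b$.

After $t$ examples from block $b$, the posterior of $a_b$ is uniform on the values absent from all observed sets $F$. Their number is distributed as $1+\mathrm{Bin}(m-1,2^{-t})$. Any guess is therefore correct with probability at most
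$$\mathbb E\,\frac1{1+\mathrm{Bin}(m-1,2^{-t})}\le\frac{2^t}m.$$

If $n\le\frac B4\log_2(m/4)$, Markov's inequality gives $t\le\log_2(m/4)$ with probability at least $3/4$. The expected error in each block is then at least $\frac34\cdot\frac34\cdot\frac12>\frac14$. Some choice of the secrets attains at least this error. ∎
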